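# Approximating the advantage over a random triangle packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study maximum triangle packing in complete graphs whose edge weights may have either sign, and measure a solution by its excess over the average solution. For every fixed $\varepsilon>0$, a deterministic polynomial-time local search attains a fraction $\frac35-\varepsilon$ of the largest possible excess. The constant $\frac35$ is exact for local search by improving exchanges of bounded size. For metric weights this gives a $(\frac45-\varepsilon)$-approximation in the usual sense, improving on $0.66835-\varepsilon$. The guarantee $\frac35-\varepsilon$ also holds for packing 2-edge paths.

*Keywords:* Triangle packing; Advantage over a random solution; Local search; 2-edge paths

## 1. Introduction

Consider a complete graph $G=(V,E)$ on $N=3n$ vertices, with rational edge weights $w(e)$ of either sign. The total weight of an edge set $F$ is written $w(F)$. A *triangle packing* is a partition of $V$ into $n$ triples, identified with the $3n$ edges they induce. Let $opt$ be the maximum weight of a packing, and let $avg=2w(E)/(N-1)$ be the mean weight of all packings. The *advantage* of a packing $A$ is $w(A)-avg$.

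Hassin and Rubinstein [11] were the first to guarantee more than half of $opt$ when $w\ge0$. Their algorithm selects heavy edges and paths and adds whatever is needed to form triangles. The analysis values the added edges at zero. Yet zero has no special meaning in this problem: adding a constant to all edges at a vertex changes every packing by the same amount. Such changes can make the usual guarantee vacuous, but they do not affect advantages. We therefore ask: *for arbitrary weights, can one find a packing with more than half of the optimal advantage?*

The answer is yes. For every fixed $\varepsilon>0$, we compute in deterministic polynomial time a packing $A$ with
$$w(A)-avg\ \ge\ \left(\tfrac35-\varepsilon\right)(opt-avg).\tag{1}$$
Negating the weights gives the corresponding result for minimization. If $w$ is a metric, (1) implies $w(A)\ge(\frac45-\varepsilon)\,opt$. The algorithm repeatedly rearranges a bounded number of triangles so as to increase the weight, and both $\frac35$ and $\frac45$ are best possible for such a search. These results are proved in Section 3.

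Section 4 proves (1) for the second problem of [11], in which $V$ is partitioned into paths with two edges (*2-paths*).

## 2. Related literature

For nonnegative weights, the ratios of [11], after its erratum, are $\frac{43}{83}-\varepsilon$ for triangles and $\frac{35}{67}-\varepsilon$ for 2-paths. Chen, Tanahashi and Wang [5] raised the first to about $0.523$, and van Zuylen [21] derandomized their algorithm. The second was raised to $\frac7{12}$ by Bar-Noy et al. [2] and to $\frac{10}{17}$ by Zhao and Xiao [20].

Both problems reduce to WEIGHTED 3-SET PACKING when $w\ge0$. Arkin and Hassin [1] showed that local search gives $\frac12-\varepsilon$ there. Following Thiery and Ward [15] and Tong and Xu [16], Wang, Yu and Yu [17] recently obtained $\frac23-\varepsilon$. These guarantees ignore the weight of the triples formed from uncovered vertices, and do not imply (1). In the usual ratio, (1) improves on $\frac23$ only when $avg>opt/6$.

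Metric instances satisfy $avg\ge opt/2$. For metric triangle packing, Hassin, Rubinstein and Tamir [12] gave the ratio $\frac23$. Chen et al. [4] obtained $0.66768-\varepsilon$, and Zhao and Xiao [19] obtained $0.66835-\varepsilon$, the best published bound that we know.

Håstad and Venkatesh [13] studied the advantage over a random solution for systems of linear equations. Grover [7] showed, for several problems, that local optima are no worse than average. Gutin and Patel [8] studied tours that beat the average by a given amount. They use alternating sums on 4-cycles, as does our Lemma 1.

A weaker invariant measure, the *differential ratio*, replaces $avg$ by the weight of the worst solution (see Zemel [18]). Constant differential ratios are known for the traveling salesman problem [9], vehicle routing [3], and partition into 3-edge paths [14]. We know of no earlier constant bound on the advantage ratio of either of our problems.

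Two familiar ideas enter the proof. We insert optimal triples along long alternating paths, in the spirit of [1], and we complete partial solutions at random, as is done for metric MAX TSP in [10]. The new step is Lemma 2, which lets incomplete exchanges fill each other's vacancies at essentially the average weight.

The cycle cover relaxation of [11] is too weak by itself for our purpose. Arrange $N\ge6$ vertices on a circle. Give weight $1$ to consecutive pairs, $-1$ to pairs at distance two, and $0$ to the rest. Then $avg=0$ and some cycle cover weighs $3n$, but no triangle weighs more than $1$. Hence comparison with the maximum cycle cover cannot certify a ratio above $\frac13$.

## 3. Triangle packing

Assume $n\ge2$, and let $\bar w$ be the mean edge weight. Define
$$p(v)=\frac1{N-2}\sum_{u\ne v}\bigl(w(uv)-\bar w\bigr),\qquad c(uv)=w(uv)-\bar w-p(u)-p(v),$$
and put $c(vv)=0$. Then
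$$\sum_{v\in V}p(v)=0,\qquad \sum_{u\in V}c(uv)=0\quad\text{for every }v\in V.\tag{2}$$
Every vertex has degree two in a packing $A$, so the advantage of $A$ is $c(A)$. We write $g=opt-avg\ge0$, $c^+(e)=\max\{c(e),0\}$, and $|c|(F)=\sum_{e\in F}|c(e)|$. Constants in $O(\cdot)$ are absolute unless stated otherwise.

An *$r$-exchange* takes at most $r$ triples of a packing and partitions their vertices anew. Fig. 1 gives Algorithm LS. Its parameters $r$ and $n_0$ depend only on $\varepsilon$ and are fixed in the proof of Theorem 1. The initial packing can be found by the method of conditional expectations.

```
LS
input    A complete graph on N = 3n vertices with weights w; integers r, n0.
returns  A triangle packing.
begin
  if n < n0 then return an optimal packing, found by enumeration.
  Compute the weights c.
  θ := max{|c(e)| : e ∈ E} / N³.
  A := any packing with c(A) ≥ 0.
  while some r-exchange increases c(A) by more than θ
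      Apply it to A.
  end while
  return A.
end LS
```
Fig. 1. Algorithm LS.

Negative weights may be much larger than $g$ in absolute value. The first lemma identifies quantities that can nevertheless be bounded in terms of $g$.

**Lemma 1.**

1. $|c|(E)=O(Ng)$.
2. *If $y:E\to\mathbb R_{\ge0}$ satisfies $\sum_{e\ni v}y(e)\le1$ for every $v$, then $\sum_e y(e)c^+(e)=O(g)$.*
3. *If a packing $A$ has nonnegative advantage, then $|c|(A)=O(g)$.*

**Proof.**

1\. Order $V$ at random and cut it into $\lfloor n/2\rfloor$ sextuples, and one triple if $n$ is odd. Let $Y=(u,v,z,u',v',z')$ be the first sextuple. Let $b(Y)$ and $a(Y)$ be the maximum and the mean $c$-weight of the packings of $Y$. By (2), $\mathbf E\,a(Y)=0$, and the extra triple also has expected weight zero. Packing each sextuple optimally shows that
$$g\ \ge\ \lfloor n/2\rfloor\,\mathbf E\,[\,b(Y)-a(Y)\,].$$
Since $Y$ has a bounded number of packings, the weights of any two differ by $O(b(Y)-a(Y))$. Add the weights of
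$$\{uvz,\,u'v'z'\},\quad\{u'vz,\,uv'z'\},\quad\{uv'z,\,u'vz'\},\quad\{u'v'z,\,uvz'\}$$
with signs $+,-,-,+$. The edges at $z$ and $z'$ cancel, leaving $2D$, where
$$D=c(uv)+c(u'v')-c(u'v)-c(uv').$$
Thus $\mathbf E|D|=O(g/n)$. On the other hand, (2) gives
$$\mathbf E[D\mid u,v]=c(uv)\left(1+\binom{N-2}{2}^{-1}+\frac2{N-2}\right).$$
Hence $\mathbf E|c(uv)|\le\mathbf E|D|=O(g/n)$, as required.

2\. Build a matching $M$ greedily from the positive edges, heaviest first. Every positive edge meets an edge of $M$ that is at least as heavy, so $\sum_e y(e)c^+(e)\le2c(M)$. Let $M'$ consist of the $\lfloor n/2\rfloor$ heaviest edges of $M$, or all of $M$ if it has fewer. Then $c(M)=O(c(M'))$.

Put the edges of $M'$ in different triples. At least $2n$ vertices remain, and we distribute them at random among the vacant places. Each edge outside $M'$ is used with probability $O(1/N)$. Therefore $g\ge c(M')-O(|c|(E)/N)$, and part 1 gives $c(M')=O(g)$.

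3\. Apply part 2 with $y=\frac12$ on $A$ and $y=0$ elsewhere, and use $|c|(A)=2c^+(A)-c(A)$. □

In particular, $\theta=O(g/N^2)$.

Regard a packing $A$ as $n$ *boxes* with three *places* each. A *move* selects a nonempty set of boxes, which it is said to *touch*, and rearranges their vertices among their places. It may leave some places empty. These are its *holes*, and the vertices left without a place are *released*. There are equally many of each, and this number is the *size* of the move. The *gain* $\delta(m)$ of a move $m$ is the change in $c$-weight, where an edge counts only if both its places are occupied.

A finite family of moves from $A$, with coefficients $\lambda_m\ge0$, is *$\ell$-balanced* if:

* (a) each move touches at most $\ell$ boxes;
* (b) the moves touching any one box have total coefficient at most $4$;
* (c) the moves releasing a vertex $v$ have total coefficient $h$, where $h\ge\frac13$ does not depend on $v$.

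A move with holes is not an exchange, and it may have a large gain even at a local optimum. For a balanced family, however, the total gain is at most negligibly positive.

**Lemma 2.** *Let $S=(3\ell)!$ and $r=3\ell S(S+1)$, and assume $n\ge\ell$. Let $A$ be a packing at which the loop of LS stops. Every $\ell$-balanced family of moves from $A$ satisfies*
$$\sum_m\lambda_m\delta(m)\ \le\ K_\ell\, g/\sqrt N,$$
*where $K_\ell$ depends only on $\ell$.*

**Proof.** In this proof, constants may depend on $\ell$. Moves of size zero are $r$-exchanges. By (b), they contribute at most $4n\theta=O(g/N)$, and we discard them.

We next make every size frequent. For each $s=1,\dots,3\ell$ and each $s$-subset of $V$, add the move that just releases this subset, with coefficient $\sqrt N/\binom Ns$. Condition (c) is preserved, with a slightly larger $h=O(1)$. Each move now touches at most $3\ell$ boxes, and each box is touched with total coefficient $O(1)$. The sum $\sum\lambda_m\delta(m)$ changes by $O(|c|(A)/\sqrt N)=O(g/\sqrt N)$, by Lemma 1(3). It therefore suffices to treat the enlarged family.

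Let $\Lambda_s$ be the total coefficient of the moves of size $s$. Then $\Lambda_s\ge\sqrt N$ and $\sum_s s\Lambda_s=hN$. Form a random *bundle* as follows. Choose a size $s$ with probability $s\Lambda_s/(hN)$. Then draw $S/s$ moves of size $s$ independently, choosing $m$ with probability $\lambda_m/\Lambda_s$. The expected number of occurrences of $m$ in a bundle is
$$\frac{S\lambda_m}{hN}.\tag{3}$$
Counted with multiplicity, a bundle has $S$ holes and $S$ released vertices. Number its holes by a fixed rule and its released vertices in random order. By (3) and (c), the $j$-th released vertex is uniformly distributed on $V$, for every $j$.

Take $S+1$ independent bundles, indexed modulo $S+1$. For $j=1,\dots,S$, assign to the $j$-th hole of bundle $i$ the $j$-th released vertex of bundle $i+j$. Every released vertex is assigned exactly once, and the holes of a bundle are served by $S$ different other bundles.

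For each drawn move, compute the change in the weight of its boxes when it alone is applied to $A$ and its holes receive the assigned vertices. This is well defined even if a vertex is repeated, since $c(vv)=0$. Let $X$ be the sum of these changes. It consists of the gains of the drawn moves and the weights of the edges at their holes.

Fix all bundles except $i+j$. This determines the other end of every edge at the $j$-th hole of bundle $i$, while the vertex assigned to that hole remains uniform. By (2), each such edge has expected weight zero. So (3) gives
$$\mathbf EX=\frac{S(S+1)}{hN}\sum_m\lambda_m\delta(m).\tag{4}$$

Let $\mathcal C$ be the event that two draws touch a common box. Outside $\mathcal C$, the moves and assignments together form an $r$-exchange that changes $c(A)$ by $X$. Hence $X\le\theta$ outside $\mathcal C$.

It remains to bound the contribution of $\mathcal C$. Let $U$ be the set of vertices of all touched boxes. Then $|U|\le3r$, and always
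$$X\le O(1)\Bigl(\sum_{e\subseteq U}c^+(e)+\sum_{e\in A,\ e\subseteq U}|c(e)|\Bigr).\tag{5}$$
Fix a vertex $v$. By (3), the expected number of draws touching its box is $O(1/N)$. Given the sizes chosen for the bundles, the draws are independent, and a draw of size $s$ touches any specified box with probability $O(1/\Lambda_s)=O(N^{-1/2})$. Thus $\mathcal C$ has probability $O(N^{-1/2})$ even when the sizes and any one draw are given. It follows that
$$\Pr(v\in U\text{ and }\mathcal C)=O(N^{-3/2}).$$
Put $y(e)=\Pr(e\subseteq U\text{ and }\mathcal C)$. Since $|U|\le3r$, we have $\sum_{e\ni v}y(e)=O(N^{-3/2})$ for every $v$. By (5) and parts 2 and 3 of Lemma 1, $\mathcal C$ contributes at most $O(gN^{-3/2})$ to $\mathbf EX$.

Consequently $\mathbf EX\le\theta+O(gN^{-3/2})=O(gN^{-3/2})$, and (4) completes the proof. □

We now construct a balanced family from an optimal packing $A^*$. An *insertion* is a move that replaces the contents of some boxes by equally many triples of $A^*$. A vertex of an inserted triple leaves a hole if its old box is not among those replaced. A vertex of a replaced box is released if it belongs to no inserted triple.

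**Lemma 3.** *For every packing $A$ and integer $t\ge2$, there is a $(2t+1)$-balanced family with $h=\frac13+\frac1t$. It consists of insertions and of moves that just release one vertex, and it has the following properties.*

1. *Every triple of $A^*$ is inserted, and every box is replaced, with total coefficient $1$.*
2. *Every vertex leaves a hole with total coefficient $h$.*
3. *For every box, the moves leaving two or more holes in it have total coefficient at most $2/t$.*

**Proof.** Form a bipartite multigraph whose nodes are the boxes and the triples of $A^*$. Each $v\in V$ is an edge, joining its box to its triple. This multigraph is cubic. By König's edge coloring theorem, $V$ can be colored with three colors so that every box and every triple of $A^*$ contains each color once.

Fix a color and delete its edges. The rest splits into cycles $B_1,T_1,\dots,B_q,T_q$ of alternating boxes and triples, where $q=1$ means a pair of parallel edges. Define the *windows* of such a cycle as follows.

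* If $q\le t$, the only window is $\{1,\dots,q\}$, with coefficient $\frac13$.
* If $q>t$, each of the $q$ sets of $t$ cyclically consecutive indices is a window, with coefficient $\frac1{3t}$.

A window $J$ defines the insertion that puts $T_j$ in $B_j$ for all $j\in J$. Take these insertions for all cycles and all three colors. For each color, an index lies in windows of total coefficient $\frac13$. This proves property 1.

An insertion leaves at most $t$ holes at vertices of the deleted color. Its only other possible hole is at the vertex that joins $T_j$ to $B_{j+1}$ on the cycle, where $q>t$ and $j$ is the last index of the window. Call this a *boundary hole*. Thus the insertion touches at most $2t+1$ boxes.

A vertex $v$ leaves a boundary hole with total coefficient at most $\frac2{3t}$, namely at most $\frac1{3t}$ for each color other than its own. Two holes in one box must include a boundary hole, which gives property 3. Moreover, the total coefficient $h_v$ with which $v$ leaves any hole is at most $\frac13+\frac2{3t}\le h$.

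The vertex $v$ leaves a hole when its triple is inserted and its box is not replaced. It is released when its box is replaced and its triple is not inserted. By property 1, it is therefore also released with total coefficient $h_v$. Add the move that releases only $v$, with coefficient $h-h_v$. Now (c) and property 2 hold. Finally, a box is touched with total coefficient at most $1+3h\le4$. □

**Theorem 1.** *For every $0<\varepsilon<\frac35$ there are $r$ and $n_0$ such that, for arbitrary weights, LS returns a triangle packing $A$ with $w(A)-avg\ge(\frac35-\varepsilon)(opt-avg)$.*

**Proof.** We may assume $n\ge n_0$. Use the family of Lemma 3, with $t$ to be chosen. Inserted triples contribute $c(A^*)=g$ to its total gain, and replaced boxes contribute $-c(A)$. The only other changes are losses of edges of $A$ at holes. By properties 2 and 3, each edge of $A$ is lost in this way with a total coefficient between $2h-\frac2t=\frac23$ and $2h=\frac23+\frac2t$. Hence
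$$\sum_m\lambda_m\delta(m)\ \ge\ g-\tfrac53\,c(A)-\tfrac2t\,|c|(A).$$
By Lemma 1(3), we can choose $t=O(1/\varepsilon)$ so that $\frac2t|c|(A)\le\varepsilon g$. Put $\ell=2t+1$ and take $r$ from Lemma 2. Choose $n_0\ge\ell$ with $K_\ell/\sqrt{3n_0}\le\frac23\varepsilon$. Lemma 2 now gives $g-\frac53c(A)\le\frac53\varepsilon g$, which is the claim. □

The worst packing weighs at most $avg$, so Theorem 1 also gives the differential ratio $\frac35-\varepsilon$.

**Corollary 1.** *If $w$ is nonnegative and satisfies the triangle inequality, then LS returns a packing of weight at least $(\frac45-\varepsilon)\,opt$.*

**Proof.** Put $w(vv)=0$. For each edge $uv$ we have $w(uv)\le\frac1N\sum_{z\in V}(w(uz)+w(zv))$. Summing over $A^*$ gives $opt\le4w(E)/N\le2\,avg$. Therefore
$$w(A)\ge(\tfrac35-\varepsilon)\,opt+(\tfrac25+\varepsilon)\,avg\ge(\tfrac45-\varepsilon)\,opt.\qquad\square$$

Larger exchanges of bounded size do not improve either constant.

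**Theorem 2.** *For every $r$ there are arbitrarily large metric instances with a packing $A$ that no $r$-exchange improves, such that $w(A)=\frac45\,opt$ and $0<w(A)-avg<\frac35(opt-avg)$.*

**Proof.** Take a cubic bipartite graph $\Gamma$ with $n$ nodes on each side and girth greater than $2r$. Arbitrarily large ones are obtained as bipartite double covers of cubic graphs of large girth [6]. Let $V$ be the edge set of $\Gamma$. The stars at the two sides define packings $A$ and $A^*$.

Give weight $3$ to the edges of $A$, weight $5$ to those of $A^*$, and weight $0$ to all others. Then $w(A)=9n$, $opt=15n$, and $avg=48n/(3n-1)$. This gives the stated bounds on the advantage.

Suppose an exchange replaces $q$ triangles of $A$, where $1\le q\le r$. We may assume that no new triangle belongs to $A$, so each has at most one edge of $A$. Each also has three, one or no edges of $A^*$. Let $q_3,q_1,q_0$ count these three kinds. Their weights are at most $15$, $8$ and $3$, so the gain is at most $6q_3-q_1-6q_0$.

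By the girth condition, the $3q$ exchanged vertices form a forest in $\Gamma$. If this forest has $k$ nodes on the side of $A^*$, then $3q\le q+k-1$. The sum of $\deg-1$ over these $k$ nodes, with degrees taken in the forest, is thus $3k'$ less than $q$ for some $k'>0$; precisely, it equals $3q-k\le q-1$. A new triangle with three edges of $A^*$ uses such a node of degree three. One with a single edge of $A^*$ uses a node of degree at least two. Different triangles use different nodes. Hence $2q_3+q_1\le q-1$, that is, $q_3<q_0$, and the gain is negative.

Finally, add $5$ to every weight. Gains and advantages are unchanged. The weights now lie in $[5,10]$ and so form a metric, with $w(A)=24n$ and $opt=30n$. □

Since $0\le c(A)\le N\max_e|c(e)|$, the loop of LS runs at most $N^4$ times. Each iteration examines $O_r(n^r)$ exchanges, so the running time is polynomial for fixed $\varepsilon$. The proof gives $r=2^{O(\varepsilon^{-1}\log\varepsilon^{-1})}$, which we have not tried to reduce.

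## 4. 2-path packing

A packing now consists of $n$ vertex-disjoint 2-paths, and $opt$, $avg=2n\bar w$ and $g$ refer to such packings. Vertex degrees are no longer equal, so $p$ does not cancel. If $Z$ is the set of middle vertices of $A$, then by (2) the advantage of $A$ is
$$f(A)=c(A)+p(Z),\qquad\text{where }p(Z)=\sum_{z\in Z}p(z).$$
We run LS with objective $f$ and threshold $\theta=(\max|c|+\max|p|)/N^3$. An exchange may choose new middle vertices. There are again at most $N^4$ iterations.

Each box now has one middle place and two end places. The gain of a move includes the change in the total $p$-value of the vertices in middle places.

**Lemma 4.** *For 2-path packing, $\sum_v|p(v)|=O(g)$, and Lemmas 1–3 remain valid.*

**Proof.** In the proof of Lemma 1(1), read $uvz$ as the path with middle vertex $v$, and include the $p$-values of middle vertices in the weights. The four listed packings have the same middle vertices, so their signed sum is still $2D$, and the proof applies.

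Replacing $uvz$ by $vuz$ changes the weight of a packing of $Y$ by $p(u)-p(v)+c(uz)-c(vz)$. The same proof therefore gives $\mathbf E|p(u)-p(v)|=O(g/n)$. Since $\mathbf E[p(u)-p(v)\mid u]=\frac N{N-1}p(u)$, we obtain $\sum_v|p(v)|=O(g)$.

In Lemma 1(2), put each edge of $M'$ on two adjacent places. The $p$-values change the estimates in parts 2 and 3 by only $O(g)$. We also still have $\theta=O(g/N^2)$.

In Lemma 2 there are three additional terms.

* The added moves change the total gain by a further $O(N^{-1/2}\sum_v|p(v)|)=O(g/\sqrt N)$.
* A vertex assigned to a middle hole adds its $p$-value to $X$. This has mean zero by (2), so (4) is unchanged.
* The right side of (5) acquires the term $O(1)\sum_{v\in U}|p(v)|$, which contributes $O(gN^{-3/2})$ on $\mathcal C$.

Lemma 3 concerns only the two partitions into triples. Each inserted path keeps the middle vertex that it has in $A^*$. □

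**Theorem 3.** *For every fixed $0<\varepsilon<\frac35$ and arbitrary weights, a 2-path packing satisfying (1) can be found in deterministic polynomial time. If $w$ is a metric, its weight is at least $(\frac79-\varepsilon)\,opt$.*

**Proof.** Let $A$ be the packing at which LS stops, and use the family of Lemma 3. Edges are counted as in Theorem 1. In addition, each middle vertex of $A$ leaves a hole with total coefficient $h$. By Lemma 4,
$$\sum_m\lambda_m\delta(m)=g-\tfrac53\,c(A)-\tfrac43\,p(Z)\pm O(g/t).\tag{6}$$
The coefficients of $c(A)$ and $p(Z)$ differ, and $p(Z)$ may be negative. We correct this with a second family.

For each move $m$, define $m'$ as follows. Perform $m$. Then, in every box whose only hole is at an end place, interchange the two remaining vertices. The touched boxes, the released vertices and the $c$-weight are the same as for $m$. If the box held the path $xzy$ and its hole is at $y$, the gain changes by $p(x)-p(z)$.

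By properties 2 and 3 of Lemma 3, each end vertex leaves the only hole of its box with a total coefficient within $\frac1t$ of $\frac13$. Up to an error $O(g/t)$, replacing every $m$ by $m'$ therefore changes (6) by
$$\frac13\sum_{xzy\in A}\bigl(p(x)+p(y)-2p(z)\bigr)=-p(Z),$$
where we used (2).

Give $m$ the coefficient $\frac23\lambda_m$ and $m'$ the coefficient $\frac13\lambda_m$. This family is $(2t+1)$-balanced, and its total gain is $g-\frac53f(A)\pm O(g/t)$. Choosing $t$, $r$ and $n_0$ as in Theorem 1 and applying Lemma 2 proves (1).

Suppose that $w$ is a metric, and let $L$ be the set of $2n$ end vertices of $A^*$. For each edge $zx$ of $A^*$ we have $w(zx)\le\frac1{2n}\sum_{y\in L}(w(zy)+w(xy))$. When these inequalities are summed, each edge of $G$ occurs at most twice on the right. Thus $opt\le w(E)/n$, whereas $avg\ge4w(E)/(9n)$. Hence $avg\ge\frac49\,opt$, and (1) gives
$$w(A)\ge\left(\tfrac35-\varepsilon+\tfrac25\cdot\tfrac49\right)opt=\left(\tfrac79-\varepsilon\right)opt.\qquad\square$$

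We do not claim that the constants of Theorem 3 are tight for LS.
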